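# An Absolute Value Equation Associated with One Second-Order Cone Has at Most Two Isolated Stable Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the equation $F(x)=Ax-|x|-b=0$ associated with second-order cones (SOCs) without assuming that $F$ is monotone. A solution $\bar x$ is called stable if $\langle F(x),x-\bar x\rangle\ge0$ near $\bar x$. The modified spectral conjugate gradient method of Gao, Liu, Zou and Wang converges locally to every isolated stable solution, and we ask how many there can be. For one SOC there are at most two, in every dimension and for every real matrix $A$, symmetric or not. Among pointed closed convex cones with nonempty interior, this bound holds for all data exactly for the linear images of an SOC. For the product of an $m$-dimensional SOC and a fixed product of SOCs, the maximal number is bounded in $m$ if the fixed factor is polyhedral, and grows linearly in $m$ otherwise.

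**Keywords:** absolute value equation; second-order cone; spectral conjugate gradient method; stable solution; trust-region subproblem

## 1. Introduction

We consider absolute value equations associated with second-order cones (SOCAVEs),

$$F(x):=Ax-|x|-b=0,\tag{1}$$

where $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The underlying cone is the SOC

$$\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\|x_2\|\le x_1\},$$

or a product $\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$. The absolute value is $|x|=\sqrt{x\circ x}$, where $\circ$ is the Jordan product. Equivalently,

$$|x|=2\Pi(x)-x,\tag{2}$$

where $\Pi$ is the projection onto the cone. We use (2) as the definition of $|x|$ for an arbitrary closed convex cone $K$.

On the theoretical side, SOCAVEs were related to complementarity problems in [2], and their unique solvability was studied in [3,4]. Solution sets for the nonnegative orthant were investigated in [5,6].

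On the algorithmic side, Gao, Liu, Zou and Wang [1] proposed a modified spectral conjugate gradient (MSCG) method based on the hyperplane projection technique of [7]. They analyzed its global convergence when $A-I$ is positive semidefinite, so that $F$ is monotone. They worked with $r=1$, since their analysis carries over to products.

What the projection step needs from monotonicity is only

$$\langle F(x),x-\bar x\rangle\ge0\tag{3}$$

at the test points, where $\bar x$ is a solution. We call a solution *stable* if (3) holds in a neighborhood of it. This is a local Minty condition, closely related to the variational stability of [8]. When $A-I$ is not positive semidefinite, several isolated solutions may be stable, and each of them attracts the MSCG method. We ask how many there can be, and whether the answer depends on $r$.

The closest earlier results concern quadratic minimization. Martínez [9] proved that the trust-region subproblem has at most one local nonglobal minimizer. Wang, Song and Xia [10] and Ai, Zhang and Yuan [11] bounded the number of such minimizers for one general quadratic constraint, under joint definiteness assumptions. These works use symmetric matrices and a secular function. For nonsymmetric $A$, Equation (1) has no potential, and we use an identity linking any three solutions instead. A related three-point obstruction for the simplex is the triangle exclusion rule for evolutionarily stable strategies of Vickers and Cannings [12].

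Our contributions are the following.

(i) For one SOC and arbitrary $A$ and $b$, the stable solutions lie in at most two connected components of the solution set (Theorem 1). The bound is attained for every $n\ge2$.

(ii) The same argument gives a version of Martínez's bound for nonsymmetric affine variational inequalities over a ball (Corollary 1).

(iii) Among pointed closed convex cones with nonempty interior, the bound two characterizes the linear images of $\mathcal K^n$ (Theorem 2).

(iv) For $\mathcal K^m\times\mathcal K'$, with $\mathcal K'$ a fixed product of SOCs, the maximal number of isolated stable solutions is bounded in $m$ if $\mathcal K'$ is polyhedral, and has exact order $m$ otherwise (Theorem 3). Linear growth occurs even for symmetric $A$ arbitrarily close to $I$, with $A-I$ having at most one nonpositive eigenvalue.

Section 2 collects the preliminaries. Section 3 proves local convergence of the MSCG method. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes.

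## 2. Preliminaries

Let $K\subset\mathbb R^n$ be a closed convex cone with dual cone $K^*$. We call $K$ *proper* if it is pointed and has nonempty interior. We call it *ellipsoidal* if $K=Q\mathcal K^n$ for a nonsingular matrix $Q$.

By Moreau's decomposition [13], each $x$ is uniquely written as $x=u-v$ with $u\in K$, $v\in K^*$ and $u^Tv=0$. Here $u=\Pi(x)$ and $|x|=u+v$. Put

$$\mathcal L=\{(u,v):(A+I)(u-v)-2u=b\}.$$

Then $x\mapsto(\Pi(x),\Pi(x)-x)$ is a homeomorphism from the solution set of (1) onto

$$\{(u,v)\in\mathcal L:\ u\in K,\ v\in K^*,\ u^Tv=0\}.$$

The map $x\mapsto|x|$ is nonexpansive, so $F$ is Lipschitz continuous with constant $L=\|A\|+1$. We also have

$$\|\Pi(x)\|^2=\max_{u\in K}\,(2x^Tu-\|u\|^2),\qquad\nabla\|\Pi(x)\|^2=2\Pi(x).\tag{4}$$

If $A$ is symmetric, then $F=\nabla f$, where

$$f(x)=\tfrac12x^TAx-\tfrac12x^T|x|-b^Tx=\tfrac12x^T(A+I)x-\|\Pi(x)\|^2-b^Tx.\tag{5}$$

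For $K=\mathcal K^n$, let $J=\operatorname{diag}(1,-1,\dots,-1)$. If $u,v\in\mathcal K^n$ are nonzero and orthogonal, then

$$u^TJu=0,\qquad v=sJu\quad\text{for some }s>0.\tag{6}$$

If $|x_1|<\|x_2\|$, then

$$|x|=\Big(\|x_2\|,\ \frac{x_1}{\|x_2\|}x_2\Big),\qquad\tfrac12x^T|x|=x_1\|x_2\|.\tag{7}$$

**Definition 1.** *A solution $\bar x$ of (1) is* stable *if (3) holds for all $x$ near $\bar x$. It is* strongly stable *if $F$ is differentiable at $\bar x$ and $h^TF'(\bar x)h>0$ for all $h\ne0$. We denote by $N(K)$ the supremum, over all $A$ and $b$, of the number of stable solutions that are isolated in the solution set.*

A strongly stable solution is stable and isolated. Our upper bounds hold for isolated stable solutions, and our lower bounds in Section 4 are attained by strongly stable ones.

**Lemma 1.** *Let $\bar x$ be a stable solution with Moreau decomposition $\bar x=\bar u-\bar v$. Then*

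$$(u-\bar u)^T(v+\bar v)\ge0$$

*for all $(u,v)\in\mathcal L$ that are near $(\bar u,\bar v)$ and satisfy $u\in K$.*

**Proof.** Put $x=u-v$ and $h=x-\bar x$. Stability gives $\int_0^1\langle F(\bar x+\theta h),h\rangle\,d\theta\ge0$. By (4), this reads

$$\tfrac12h^T(A+I)h+2\bar u^Th+\|\bar u\|^2-\|\Pi(x)\|^2\ge0.$$

Both pairs belong to $\mathcal L$, so $(A+I)h=2(u-\bar u)$. Since $u\in K$, (4) gives $\|\Pi(x)\|^2\ge\|u\|^2-2u^Tv$. Therefore

$$0\le h^T(u+\bar u)+\|\bar u\|^2-\|u\|^2+2u^Tv=2u^Tv-(v-\bar v)^T(u+\bar u).$$

The last expression equals $(u-\bar u)^T(v+\bar v)$, because $\bar u^T\bar v=0$. □

**Definition 2.** *A* well *of a continuous function $\phi$ is a bounded open set $U$ containing a point $z$ with $\phi(z)<\min_{\partial U}\phi$.*

A well remains a well under perturbations of $\phi$ that are uniformly small on $\overline U$.

**Lemma 2.** *Let $A$ be symmetric, and suppose that $f$ has $q\ge1$ pairwise disjoint wells. For each $\varepsilon>0$ there are a symmetric $\tilde A$ and a vector $\tilde b$ such that $\|\tilde A-I\|<\varepsilon$, the matrices $\tilde A-I$ and $A-I$ have the same inertia, and $\tilde Ax-|x|=\tilde b$ has at least $q$ strongly stable solutions.*

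**Proof.** By Rademacher's theorem and the area formula [14], the following holds for almost every $b$: at each solution of (1), $F$ is differentiable and $F'$ is nonsingular. Perturb $b$ slightly so that this holds and the wells persist.

Each well contains a local minimizer $\bar x$ of $f$. There $F'(\bar x)=A-D$ is symmetric, positive semidefinite and nonsingular, where $D$ is the derivative of $|\cdot|$ and $\|D\|\le1$. Thus $A\succ D\succeq-I$.

For $0<\theta<1$, define

$$\tilde x=x+\theta|x|,\qquad\tilde A=(I+\theta A)^{-1}(A+\theta I),\qquad\tilde b=(1-\theta^2)(I+\theta A)^{-1}b.$$

In Moreau's decomposition, $\tilde x=(1+\theta)u-(1-\theta)v$. Hence $x\mapsto\tilde x$ is a bi-Lipschitz bijection and $|\tilde x|=|x|+\theta x$. Direct substitution gives

$$\tilde A\tilde x-|\tilde x|-\tilde b=(1-\theta^2)(I+\theta A)^{-1}F(x).$$

At the image of $\bar x$, the derivative of the new equation is

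$$\tilde A-(D+\theta I)(I+\theta D)^{-1}=\frac{1-\theta^2}{\theta}\big[(I+\theta D)^{-1}-(I+\theta A)^{-1}\big]\succ0.$$

Finally, $\tilde A-I=(1-\theta)(I+\theta A)^{-1}(A-I)$ has the inertia of $A-I$ and tends to zero as $\theta\uparrow1$. □

## 3. The Algorithm

We recall the method of [1], with its direction in an equivalent form and with zero stopping tolerance. Write $F_k=F(x_k)$.

**Algorithm 1** (MSCG). Choose $x_0\in\mathbb R^n$, $\xi,\sigma>0$ and $\delta\in(0,1)$. For $k=0,1,\dots$, perform the following steps.

**Step 1.** Stop if $F_k=0$.

**Step 2.** Set $d_0=-F_0$ and, for $k\ge1$,

$$d_k=-F_k+\frac{\sigma F_k^T(F_k-F_{k-1})}{\|F_k\|\,\|d_{k-1}\|}\Big(d_{k-1}-\frac{F_k^Td_{k-1}}{\|F_k\|^2}F_k\Big).$$

**Step 3.** Set $\mu_k=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest element of $\{1,\delta,\delta^2,\dots\}$ with $-F(\mu_k)^Td_k\ge\xi\alpha_k\|d_k\|^2$.

**Step 4.** Let $x_{k+1}$ be the projection of $x_k$ onto the hyperplane $\{z:F(\mu_k)^T(z-\mu_k)=0\}$.

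The next proposition localizes the argument of [1,7]. It is the reason for counting stable solutions.

**Proposition 1.** *Let $\bar x$ be an isolated stable solution. If $x_0$ is sufficiently close to $\bar x$, then $\|x_k-\bar x\|$ is nonincreasing, and Algorithm 1 either stops at $\bar x$ or converges to it.*

**Proof.** Step 2 gives $F_k^Td_k=-\|F_k\|^2$ and

$$\|F_k\|\le\|d_k\|\le\|F_k\|+\sigma\|F_k-F_{k-1}\|,$$

with the last term absent for $k=0$. By Lipschitz continuity, every step size not exceeding $\|F_k\|^2/((L+\xi)\|d_k\|^2)$ is acceptable. Hence

$$\alpha_k\|d_k\|\ge\min\Big\{\|F_k\|,\ \frac{\delta\|F_k\|^2}{(L+\xi)\|d_k\|}\Big\}.\tag{8}$$

Choose a closed ball of radius $R$ about $\bar x$ on which (3) holds and which contains no other solution. Let $\varepsilon=R/(1+L(1+2\sigma))$.

If $x_0,\dots,x_k$ are within $\varepsilon$ of $\bar x$, then $\|d_k\|\le L(1+2\sigma)\varepsilon$, so $\mu_k$ lies in the ball. The hyperplane in Step 4 then separates $x_k$ from $\bar x$, and

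$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\|x_{k+1}-x_k\|^2.$$

By induction, this holds for all $k$ when $\|x_0-\bar x\|\le\varepsilon$. Moreover,

$$\|x_{k+1}-x_k\|=\frac{F(\mu_k)^T(x_k-\mu_k)}{\|F(\mu_k)\|}\ge\frac{\xi\alpha_k^2\|d_k\|^2}{LR}.$$

If the algorithm does not stop, then $\alpha_k\|d_k\|\to0$. Since $d_k$ is bounded, (8) gives $F_k\to0$. The only solution in the ball is $\bar x$, which proves the assertion. □

**Remark 1.** *Stability is sufficient for local convergence. We do not claim that every limit of Algorithm 1 is stable.*

## 4. Multiplicity Analysis

The following lemma is the main tool. It involves no symmetry or nondegeneracy assumption.

**Lemma 3.** *Let $Z$ be a finite-dimensional real affine space, let $u,v:Z\to\mathbb R^n$ be affine maps, and put*

$$\Sigma=\{z\in Z:\ u(z),v(z)\in\mathcal K^n,\ u(z)^Tv(z)=0\}.$$

*Call $\bar z\in\Sigma$* minimal *if*

$$(u(z)-u(\bar z))^T(v(z)+v(\bar z))\ge0\tag{9}$$

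*for all $z$ near $\bar z$ with $u(z)\in\mathcal K^n$. Then at most two connected components of $\Sigma$ contain a minimal point.*

**Proof.** Suppose that $z_1,z_2,z_3$ are minimal and lie in different components. Write $u_i=u(z_i)$ and $v_i=v(z_i)$.

*Step 1: pairs of points.* Let $i\ne j$ and $0<\theta<1$. At $z=z_i+\theta(z_j-z_i)$, the left side of (9), with $\bar z=z_i$, equals

$$2\theta\,u_j^Tv_i-\theta^2(u_j^Tv_i+u_i^Tv_j).$$

Both inner products are nonnegative. If $u_j^Tv_i=0$, minimality forces $u_i^Tv_j=0$. The segment from $z_i$ to $z_j$ then lies in $\Sigma$, a contradiction. Thus

$$u_j^Tv_i>0\qquad(i\ne j).\tag{10}$$

In particular, all $u_i$ and $v_i$ are nonzero. By (6) and (10),

$$v_i=s_iJu_i,\qquad s_i>0,\qquad u_i^TJu_i=0,\qquad\omega_{ij}:=u_i^TJu_j>0\quad(i\ne j).$$

The matrix $(u_i^TJu_j)$ has determinant $2\omega_{12}\omega_{13}\omega_{23}\ne0$, so $u_1,u_2,u_3$ are linearly independent.

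*Step 2: the conic through the three points.* Let $\{i,j,l\}=\{1,2,3\}$ and consider

$$z=z_i+a(z_j-z_i)+c(z_l-z_i),\qquad u=u(z),\quad v=v(z).$$

Then $\tfrac12u^TJu=\ell(a,c)-P(a,c)$, where

$$\ell(a,c)=a\omega_{ij}+c\omega_{il},\qquad P(a,c)=(a+c)\ell(a,c)-ac\,\omega_{jl}.$$

Also,

$$v+v_i=s_iJ(u+u_i)+a(s_j-s_i)Ju_j+c(s_l-s_i)Ju_l.$$

On the conic $u^TJu=0$, the first term is orthogonal to $u-u_i$. So on this conic the left side of (9), with $\bar z=z_i$, equals the quadratic form

$$R_i(a,c)=(s_i-s_j)\,a\,[a\omega_{ij}+c(\omega_{ij}-\omega_{jl})]+(s_i-s_l)\,c\,[c\omega_{il}+a(\omega_{il}-\omega_{jl})].$$

The tangent direction $h_i=(\omega_{il},-\omega_{ij})$ satisfies $\ell(h_i)=0$ and $P(h_i)=\omega_{ij}\omega_{il}\omega_{jl}>0$. Take $h$ close to $h_i$ with $\ell(h)\ne0$. The point

$$(a,c)=\frac{\ell(h)}{P(h)}\,h$$

lies on the conic and is close to the origin. There $u$ is close to $u_i$ and $u^TJu=0$, so $u\in\mathcal K^n$. Minimality and homogeneity give $R_i(h)\ge0$. By continuity,

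$$R_i\ge0\quad\text{on a neighborhood of }h_i.\tag{11}$$

*Step 3: the three-point identity.* Put $\Delta=\omega_{12}+\omega_{13}+\omega_{23}$. Substitution gives

$$\frac{R_i(h_i)}{\omega_{ij}\omega_{il}}=(s_i-s_j)(\Delta-2\omega_{ij})+(s_i-s_l)(\Delta-2\omega_{il}).$$

Each summand changes sign when its two indices are exchanged. Consequently,

$$\frac{R_1(h_1)}{\omega_{12}\omega_{13}}+\frac{R_2(h_2)}{\omega_{12}\omega_{23}}+\frac{R_3(h_3)}{\omega_{13}\omega_{23}}=0.\tag{12}$$

By (11), all three terms vanish, so $h_i$ is a local minimizer of $R_i$. A quadratic form with a local minimizer is positive semidefinite. Hence $(s_i-s_j)\omega_{ij}=R_i(1,0)\ge0$ for every ordered pair $i\ne j$. It follows that $s_1=s_2=s_3=:s$.

*Step 4: equal multipliers.* Now $v=sJu$ on the whole plane through $z_1,z_2,z_3$. The map $u$ sends this plane bijectively onto a plane $H$, which contains the interior point $(u_1+u_2)/2$ of $\mathcal K^n$.

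Thus $H\cap\mathcal K^n$ is a closed convex planar set with nonempty relative interior, and it contains no line. Its relative boundary $H\cap\partial\mathcal K^n$ is therefore connected. This boundary contains $u_1,u_2,u_3$, and each of its points comes from a point of $\Sigma$, since $v=sJu$. This contradicts the choice of $z_1,z_2,z_3$. □

**Theorem 1.** *Let $K=\mathcal K^n$, or more generally let $K$ be ellipsoidal. For every $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, at most two connected components of the solution set of (1) contain a stable solution. In particular, $N(K)\le2$.*

**Proof.** Write $K=Q\mathcal K^n$, so that $K^*=Q^{-T}\mathcal K^n$. Apply Lemma 3 to $Z=\mathcal L$ and the maps $(u,v)\mapsto Q^{-1}u$ and $(u,v)\mapsto Q^Tv$. The set $\Sigma$ is homeomorphic to the solution set of (1). By Lemma 1, stable solutions correspond to minimal points. □

**Corollary 1.** *Let $B$ be the closed unit ball of $\mathbb R^d$, let $M$ be any real $d\times d$ matrix, and let $g\in\mathbb R^d$. Consider the solutions $\bar z\in B$ of*

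$$(M\bar z+g)^T(z-\bar z)\ge0\qquad\text{for all }z\in B.$$

*At most two connected components of this solution set contain a point $\bar z$ that is a local minimizer on $B$ of*

$$z\mapsto(M\bar z+g)^T(z-\bar z)+\tfrac12(z-\bar z)^TM(z-\bar z).\tag{13}$$

**Proof.** Apply Lemma 3 on $Z=\{(z,\nu)\}=\mathbb R^{d+1}$, with $u=(1,z)$ and $v=(\nu,Mz+g)$. A pair belongs to $\Sigma$ exactly when $z$ solves the variational inequality and $\nu=\|Mz+g\|$. The left side of (9) is twice the function (13). □

For symmetric $M$, the function (13) is $\frac12z^TMz+g^Tz$ up to a constant. This is the trust-region setting of [9].

We turn to the converse of Theorem 1. We use John's theorem [15] in the following form. If the unit ball is the ellipsoid of least volume containing a convex body, then their common boundary points lie in no affine hyperplane.

**Lemma 4.** *Let $K$ be proper and not ellipsoidal. There are points $p_1,p_2,p_3\in K$, pairwise disjoint open balls $U_i$ centered at $p_i$, and a quadratic polynomial $g$ such that $g(p_i)=0$ and $g>0$ on $K\cap\partial U_i$ for $i=1,2,3$.*

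**Proof.** Take $e\in\operatorname{int}K^*$. The base $B=\{u\in K:e^Tu=1\}$ is a convex body of dimension $n-1$ that is not an ellipsoid. Choose affine coordinates $z$ on its hyperplane in which its minimal enclosing ellipsoid is the unit ball. Extend these coordinates affinely to $\mathbb R^n$.

Let $C=\{z\in B:\|z\|=1\}$. By John's theorem, $\operatorname{conv}C$ has nonempty interior. It is not the whole ball, so it has a boundary point $w$ with $\|w\|<1$. Let $\ell$ be a nonconstant affine function that is nonnegative on $C$ and vanishes at $w$. Then $w$ lies in the convex hull of $C_0=C\cap\{\ell=0\}$, so $C_0$ has at least two points.

Choose $p_1,p_2\in C_0$ at maximal distance, and choose $p_3\in C$ with $\ell(p_3)>0$. Define

$$g_0=\langle z-p_1,p_2-p_1\rangle\,\langle p_2-z,p_2-p_1\rangle+\kappa\,\ell(z),$$

where $\kappa$ is chosen so that $g_0(p_3)=0$. By maximality of the distance, for $z\in C_0$ the two inner products are at least $\frac12\|z-p_1\|^2$ and $\frac12\|z-p_2\|^2$, respectively. Thus $g_0>0$ on $C_0\setminus\{p_1,p_2\}$. Put

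$$g_1=\ell(z)(1-p_3^Tz),\qquad g_2=1-\|z\|^2,\qquad g_3=(e^Tu-1)^2.$$

These functions are nonnegative on $C$, $B$ and $K$, respectively. Their zero sets there are $C_0\cup\{p_3\}$, $C$ and $B$.

Take balls $U_i$ centered at $p_i$ with disjoint closures, and let $X=K\cap\bigcup_i\partial U_i$. If a continuous function is positive on the zero set of a nonnegative continuous function on a compact set, then adding a large multiple of the latter makes it positive on the whole set. Apply this observation successively on $X\cap C$, $X\cap B$ and $X$. It gives constants $R_1,R_2,R_3$ such that

$$g=g_0+R_1g_1+R_2g_2+R_3g_3>0\quad\text{on }X.$$

All four summands vanish at each $p_i$. □

**Theorem 2.** *A proper cone $K$ satisfies $N(K)\le2$ if and only if it is ellipsoidal. If $K$ is proper and not ellipsoidal, then (1) has at least three strongly stable solutions for some $b$ and some symmetric $A$, which can be chosen arbitrarily close to $I$.*

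**Proof.** In view of Theorem 1, let $K$ be nonellipsoidal. Take $g$ and $U_i$ from Lemma 4. After scaling, we may write $g(u)=u^TMu+q^Tu+g(0)$ with $M$ symmetric and $\|M\|<1$. Set

$$S=I-M\succ0,\qquad A=2S^{-1}-I,\qquad b=-S^{-1}q.$$

We transfer the local minima of $g$ to $f$ as in Toland's duality [16]. By (4) and (5), up to an additive constant which we discard,

$$f(x)=\min_{u\in K}\Psi(x,u),\qquad\Psi(x,u)=\big\|S^{-1/2}\big(x-S(u+b/2)\big)\big\|^2+g(u).$$

The function $\Psi(x,\cdot)$ is strictly convex, and its minimizer on $K$ is $\Pi(x)$.

Let $u^i$ minimize $g$ on $K\cap\overline{U_i}$. Then $g(u^i)\le0$, so $u^i\in U_i$. Put $x^i=S(u^i+b/2)$. The point $u^i$ is a local minimizer of $\Psi(x^i,\cdot)$ on $K$. Hence $u^i=\Pi(x^i)$ and $f(x^i)\le0$.

For large $R$, consider the disjoint bounded open sets

$$W_i=\{x:\ \Pi(x)\in U_i,\ \|x\|<R\},$$

which contain $x^i$. At a boundary point of $W_i$, either $\Pi(x)\in\partial U_i$, or $\|x\|=R$ and $\Pi(x)\in\overline{U_i}$. In both cases $f(x)=\Psi(x,\Pi(x))>0$, provided $R$ is large enough. Thus $f$ has three disjoint wells, and Lemma 2 applies. □

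For the remaining results, let

$$\mathcal K=\mathcal K^m\times\mathcal K',\qquad\mathcal K'=\mathcal K^{n_2}\times\cdots\times\mathcal K^{n_r},\qquad p=n_2+\cdots+n_r.$$

The cone $\mathcal K'$ is polyhedral exactly when $n_2,\dots,n_r\le2$.

**Lemma 5.** *If $\mathcal K'$ is polyhedral, then $N(\mathcal K)\le2^{p+1}$.*

**Proof.** After an orthogonal change of variables, $\mathcal K'=\mathbb R^p_+$. Split its $p$ coordinates into sets $T$ and $T^c$. We show that at most two isolated stable solutions $\bar x$ are positive on $T$ and nonpositive on $T^c$.

Let $Z_T=\{(u,v)\in\mathcal L:v_T=0,\ u_{T^c}=0\}$. Define $\Sigma_T$ as in Lemma 3, using the first $m$ coordinates of $u$ and $v$. The Moreau pair $(\bar u,\bar v)$ of such a solution belongs to $\Sigma_T$. It is minimal by Lemma 1, because $\bar u_T>0$ and the last $p$ coordinates contribute nothing to the inner product on $Z_T$.

This pair is also isolated in $\Sigma_T$. Indeed, let $(u,v)\in\Sigma_T$ be near it, and put $x=u-v$. Then

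$$F(x)=2(u-\Pi(x))=-2\sum_{l\in T^c}(x_l)_+e_l,$$

where $e_l$ are the coordinate vectors. Since $\bar x_l\le0$ on $T^c$, we get

$$\langle F(x),x-\bar x\rangle\le-2\sum_{l\in T^c}(x_l)_+^2.$$

Stability forces $F(x)=0$ and $u=\Pi(x)$. Hence $x=\bar x$ and $(u,v)=(\bar u,\bar v)$.

Lemma 3 now gives at most two solutions for each of the $2^p$ choices of $T$. □

**Lemma 6.** *Suppose that $m\ge3$ and $n_2\ge3$. There are $b$ and a symmetric $A$ such that $A-I$ has at most one nonpositive eigenvalue and $f$ has $\lfloor m/2\rfloor$ pairwise disjoint wells.*

**Proof.** We let the second cone cancel the leading nonlinear term of the first, and then prescribe the next term.

*Step 1: a function of one variable.* Put $\rho=\sqrt{1+\lambda^2}$ and $a_j=j+1$ for $1\le j\le m-3$. The $m+1$ functions

$$1,\quad\lambda,\quad\rho,\quad\rho^2,\quad(a_j\rho-1)^{-1}\quad(1\le j\le m-3)\tag{14}$$

are linearly independent on $(0,\infty)$. Indeed, they are analytic on $\mathbb R$, the function $\lambda$ is odd, and the others are even and are independent rational functions of $\rho$.

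Choose points $0<\lambda_0<\cdots<\lambda_m$ at which their evaluation matrix is nonsingular. Some linear combination $\psi$ then satisfies $\psi(\lambda_i)=(-1)^i$. The intervals $(\lambda_{2i-2},\lambda_{2i})$, $1\le i\le\lfloor m/2\rfloor$, are disjoint wells of $\psi$.

*Step 2: representing $\psi$ as a minimum.* For $\zeta\in\mathbb R^{m-3}$, define

$$G(\lambda,\zeta)=c_1\rho+c_2\lambda^2+c_3\lambda+\sum_j\Big[\tfrac12(a_j-\rho^{-1})\zeta_j^2-(\gamma_j+\eta_j\lambda)\zeta_j\Big].$$

Then

$$\min_\zeta G=c_1\rho+c_2\lambda^2+c_3\lambda-\frac12\sum_j\frac{(\gamma_j+\eta_j\lambda)^2\rho}{a_j\rho-1}.$$

Modulo polynomials in $\rho$ of degree at most two,

$$\frac{\rho}{a_j\rho-1}\equiv\frac{a_j^{-1}}{a_j\rho-1},\qquad\frac{\lambda^2\rho}{a_j\rho-1}\equiv-\frac{a_j^{-1}(1-a_j^{-2})}{a_j\rho-1}.$$

The two coefficients have opposite signs. By taking either $\gamma_j=0$ or $\eta_j=0$, we can give $(a_j\rho-1)^{-1}$ any real coefficient. We then choose $c_1,c_2,c_3$ so that $\min_\zeta G=\psi+\text{const}$.

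Since $a_j-\rho^{-1}\ge1$, the products of the wells of $\psi$ with a sufficiently large open ball in $\zeta$ are wells of $G$.

*Step 3: realizing $G$ on an affine subspace.* Write

$$x=(w_1,w_2,w_3,z;\ y_1,y_2,y_3,y'),\qquad z\in\mathbb R^{m-3},$$

where the semicolon ends the first block and $y'$ collects all remaining coordinates. For $\varepsilon>0$, put

$$\pi(x)=(w_1-1+\varepsilon^2c_1,\ w_2-1,\ y_1+1,\ y_2+1,\ y_3+w_3,\ y'),$$

$$q(\lambda,z)=\sum_j\Big[\tfrac12a_jz_j^2-\varepsilon(\gamma_j+\eta_j\lambda)z_j\Big]+\varepsilon^2(c_2\lambda^2+c_3\lambda).$$

For $\tau>1$, define $A=A^T$ and $b$ so that, up to a constant,

$$f(x)=q(w_3,z)+\tau\|\pi(x)\|^2-\tfrac12x^T|x|.$$

On the subspace $\pi=0$, write $w_3=\lambda$ and $z=\varepsilon\zeta$. For $(\lambda,\zeta)$ in the closures of the wells of $G$ and small $\varepsilon$, formula (7) applies to the first two blocks. The other blocks are zero. Thus

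$$f=q(\lambda,\varepsilon\zeta)-(1-\varepsilon^2c_1)\sqrt{\rho^2+\varepsilon^2\|\zeta\|^2}+\rho=\varepsilon^2G(\lambda,\zeta)+O(\varepsilon^4)$$

uniformly on these sets. Fix $\varepsilon$ so small that the restriction of $f$ to $\pi=0$ has $\lfloor m/2\rfloor$ disjoint wells.

*Step 4: removing the restriction.* The triple $(w_3,z,\pi)$ is an affine coordinate system. Let $U$ be one of the wells just obtained. By compactness, as $\tau\to\infty$ the minimum of $f$ on the boundary of $U\times\{\|\pi\|<1\}$ tends to its minimum on $\partial U\times\{0\}$. The values on $\pi=0$ do not depend on $\tau$. Hence these product sets are disjoint wells for large $\tau$.

On the hyperplane $w_3=0$, the quadratic form of $A$ is diagonal, with entries $a_j$ and $2\tau$. All of them exceed one, so $A-I$ has at most one nonpositive eigenvalue. □

The matching upper bound is a routine degree count.

**Lemma 7.** *We have $N(\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r})\le\prod_{i=1}^r2n_i$.*

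**Proof.** On a small sphere about an isolated stable solution $\bar x$, the homotopy $(1-\theta)F(x)+\theta(x-\bar x)$ does not vanish. So $F$ has Brouwer degree one on the corresponding ball, and the ball still contains a solution after any sufficiently small change of $b$.

It therefore suffices to bound the number of all solutions for almost every $b$. As in Lemma 2, we may assume that $F'$ is nonsingular at every solution. Since Lipschitz maps preserve null sets, we may also assume that no block of a solution lies on the boundary of $\pm\mathcal K^{n_i}$.

Let $V_l\subset\mathbb C^l\times\mathbb C^l$ be the union of $\{u=0\}$, $\{v=0\}$ and, for $l\ge2$,

$$\{(\alpha y,\beta Jy):\ \alpha,\beta\in\mathbb C,\ y^TJy=0\}.$$

The last set is the cone over the Segre image of the product of $\mathbb P^1$ and a smooth quadric of dimension $l-2$. It has dimension $l$ and degree $2(l-1)$, and it is smooth away from the origin. Thus $V=\prod_iV_{n_i}$ has pure dimension $n$ and degree $\prod_i2n_i$.

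Near each solution, the map $x\mapsto(\Pi(x),\Pi(x)-x)$ is an analytic immersion into the smooth locus of $V$. The tangent space of $V$ is the complexification of the image of its differential. Nonsingularity of $F'$ therefore makes the Moreau pair an isolated point of the intersection of $V$ with the complexification of $\mathcal L$. By Bézout's inequality [17, Section 12.3], an affine subspace meets $V$ in at most $\deg V$ isolated points. □

**Theorem 3.** *Let $\mathcal K'=\mathcal K^{n_2}\times\cdots\times\mathcal K^{n_r}$ have dimension $p$, and let $m\ge3$.*

*(a) If $\mathcal K'$ is polyhedral, then $N(\mathcal K^m\times\mathcal K')\le2^{p+1}$.*

*(b) If $\mathcal K'$ is not polyhedral, then*

$$\lfloor m/2\rfloor\le N(\mathcal K^m\times\mathcal K')\le2m\prod_{i=2}^r2n_i.$$

*In case (b), at least $\lfloor m/2\rfloor$ strongly stable solutions occur for some $b$ and a symmetric $A$, arbitrarily close to $I$, such that $A-I$ has at most one nonpositive eigenvalue.*

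**Proof.** Part (a) is Lemma 5. For (b), reorder the factors so that $n_2\ge3$. The lower bound and the last assertion follow from Lemmas 6 and 2. The upper bound is Lemma 7. □

## 5. Examples

**Example 1.** *Let $K=\mathcal K^n$ with $n\ge2$, and take*

$$A=\operatorname{diag}(3,\tfrac12,3,\dots,3),\qquad b=(1,0,\dots,0)^T.$$

By (7), the points $x^\pm=(1,\pm2,0,\dots,0)^T$ solve (1), and

$$F'(x^\pm)=\begin{pmatrix}3&\mp1\\\mp1&\frac12\end{pmatrix}\oplus\tfrac52I_{n-2}\succ0.$$

Hence $N(\mathcal K^n)=2$ for every $n\ge2$. By the implicit function theorem, both strongly stable solutions persist under small perturbations of $A$, including nonsymmetric ones.

**Example 2.** *Let $K=\mathbb R^3_+$.*

The proof of (10) applies to any closed convex cone. Thus the positive parts of distinct isolated stable solutions have incomparable supports, as in the familiar antichain argument for evolutionarily stable strategies [12]. An antichain of subsets of a three-element set has at most three members. Together with Theorem 2, this gives $N(\mathbb R^3_+)=3$. The number three in Theorem 2 therefore cannot be increased in general.

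**Example 3.** *Split $n=1000$ into $r$ equal blocks, as in Example 4 of [1].*

Direct sums of equations multiply the numbers of isolated stable solutions. We pair the blocks and apply Theorem 3(b), using $A=2I$ and $b=0$ on an unpaired block. This gives

$$N(\mathcal K)\ge\lfloor m/2\rfloor^{\lfloor r/2\rfloor},\qquad m=n/r\ge3.$$

Table 1 lists some values. They refer to worst-case data, not to the monotone test matrix used in [1].

**Table 1.** Maximal number of isolated stable solutions for $n=1000$.

| $r$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| $N(\mathcal K)$ | $2$ | $\ge250$ | $\ge10^4$ | $\ge50^5$ |

## 6. Conclusions

The MSCG method converges locally to every isolated stable solution of a SOCAVE. For one SOC there are at most two such solutions, whatever the matrix, and this property characterizes ellipsoidal cones among proper cones. A second nonpolyhedral SOC makes the maximal number grow linearly with the dimension of the first. The reduction to $r=1$, harmless for the monotone analysis of [1], thus fails for this question even for matrices arbitrarily close to $I$.

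Two questions remain open. (i) For a fixed number $r\ge2$ of cones of equal dimension $m$, our bounds have orders $m^{\lfloor r/2\rfloor}$ and $m^r$, and we have not determined the exact order. (ii) We do not know how many solutions that are not stable can attract the MSCG method.
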